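\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\eps{\varepsilon}
\def\sT{{\mathsf T}}
\def\op{{\mathrm{op}}}
\def\Err{\mathsf{Err}_{\mathsf{test}}}
\def\bb{{\boldsymbol b}}
\def\be{{\boldsymbol e}}
\def\bh{{\boldsymbol h}}
\def\bt{{\boldsymbol t}}
\def\bv{{\boldsymbol v}}
\def\bx{{\boldsymbol x}}
\def\bz{{\boldsymbol z}}
\def\bA{{\boldsymbol A}}
\def\bG{{\boldsymbol G}}
\def\bR{{\boldsymbol R}}
\def\bS{{\boldsymbol S}}
\def\id{{\boldsymbol I}}
\def\bSigma{{\boldsymbol \Sigma}}
\def\btheta{{\boldsymbol \theta}}
\def\hbtheta{\hat{\boldsymbol \theta}}
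\def\obtheta{\bar{\boldsymbol \theta}}
\def\cB{{\mathscr B}}
\def\cV{{\mathscr V}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Proving the Storage Scaling Law with One Variational Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed amount of storage can hold many coarse training examples or a few detailed ones.
Mentzer and Montanari quantified this trade-off in a multiscale regression model: with $n$
examples of $L$ coefficients each, the excess test error of ridge regression has order
$n^{-\alpha}+L^{-\beta}$. Their proof rests on a sharp random matrix characterization of
ridge regression.

We give a short proof from first principles. Its only probabilistic step is a moment bound
for the sample covariance of the uncompressed data. The upper and lower bounds on the bias
then follow from the same inequality, which compares the ridge objective at two points.
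No lower bound on the variance is needed. The argument treats all compression levels at once
and removes the original restriction on $n$ in terms of $L$. In particular, it covers the
optimal allocation of storage, which that restriction excludes.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Lossy compression makes room for more training examples by discarding some of the information
in each. Mentzer and Montanari \cite{MM} proposed to describe the two effects by the
\emph{storage scaling law}
\begin{align}
\Err(n,L)\approx \Err^*+A\cdot n^{-\alpha}+B\cdot L^{-\beta}\,,\label{eq:law}
\end{align}
where $n$ counts examples and $L$ measures the size of each one. They supported it by
experiments in computer vision and by a theorem, which gives matching upper and lower bounds
of this form for ridge regression on truncated multiscale features.

The theorem is derived from the dimension-free theory of Cheng and Montanari \cite{CM}.
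That theory approximates the bias and variance, up to factors $1+o(1)$, by functions of
the solution of a fixed point equation, and it requires a long random matrix analysis.
The theorem itself asserts only orders of magnitude, so one may ask:
\begin{quote}
How much do we need to know about the random design in order to prove the scaling law?
\end{quote}

\subsection{Summary of results}

It is enough to know that the sample covariance is within about $n^{-1/2}$ of its expectation.
Write $\mu=\lambda/n$ for the ridge penalty per sample. The proof consists of three observations.
\begin{enumerate}
\item The theorem prescribes $\mu\asymp n^{-\alpha/2}$ with $\alpha<1$. The penalty is
therefore much larger than the sampling error of the covariance. Once this is recorded,
the argument is deterministic.
\item Comparing the noiseless ridge solution with the truncation of the true parameter bounds
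the bias by a multiple of $\mu^2+L^{-\beta}$. In this comparison the penalty absorbs the
sampling error of the discarded coordinates, so they need no separate analysis.
\item The same inequality, together with the normal equation for the first coordinate, shows
that the bias is \emph{at least} a multiple of $\mu^2+L^{-\beta}$. This is already the whole
lower bound. For the variance, the standard upper bound suffices.
\end{enumerate}
Section \ref{sec:Model} states the result, which contains \cite[Theorem 1]{MM}, and
Section \ref{sec:Discussion} discusses its scope. The complete proof is in
Appendix \ref{app:Proofs}. It uses no fixed point equation, no matrix concentration theorem,
and no earlier result on ridge regression.

\subsection{Related Work}

The only earlier proof of this theorem that we know is the one in \cite{MM}. It applies
\cite[Proposition 4.3]{CM}, treating the discarded coordinates as additional noise, and then
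estimates the resulting formulas. It also builds on the bounds of Tsigler and Bartlett \cite{TB}.

Upper bounds for ridge regression have a long history. Controlling the sample covariance in
Hilbert--Schmidt norm is a standard device, see Smale and Zhou \cite{SZ}. The exponent $\alpha$
and the bound on the variance by an effective dimension appear in Caponnetto and De Vito \cite{CDV}.
Misspecified linear models are treated in \cite{HKZ}, and ridge regression on a subspace in
\cite{RCR}, both by matrix concentration. Mourtada and Rosasco \cite{MR} give an elementary upper
bound in expectation for bounded features, and our variance calculation is the classical one
recalled in their Lemma 1. Their bias bound has order $\mu$, whereas $\mu^2$ is needed here.

That the bias of ridge regression cannot fall below order $\mu^2$ is known as \emph{saturation}.
For bounded kernels without truncation, Li, Zhang and Lin \cite{LZL} established it by comparing
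empirical and population resolvents, and Meunier et al.\ \cite{MSMGL} gave a revised and simpler proof.
T.~S.~Cheng et al.\ \cite{CLDKB} obtain two-sided bounds that allow for discarded coordinates
when $L<n$. At positive penalty, their main theorem has an additive remainder of order
$\sqrt{(\log n)/n}$, which exceeds $n^{-\alpha}$.

Our two deterministic tools come from the theory of inverse problems. The first is to compare
values of the regularized objective and then use a source condition \cite{EHN,BO}; see
\cite{Neu} for regularization over finite-dimensional sets. The second is to read saturation off
the normal equation \cite{Gro,EHN}. We claim neither as new. Our contribution is to combine them,
in the uncompressed space, so that one inequality handles the random design, the truncation, and
both sides of the bias estimate.

\section{A stylized model}
\label{sec:Model}

We work in the model of \cite{MM}. Fix an integer $q\ge2$ and real numbers $p>q$ and $0<r<1/p$.
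An example $\bx=(\bx^{(0)},\bx^{(1)},\dots)$ consists of independent centered blocks
$\bx^{(\ell)}\in\reals^{q^\ell}$, one for each scale. The unknown parameter
$\btheta=(\btheta^{(0)},\btheta^{(1)},\dots)$ is divided in the same way. For positive constants
$K_1,K_2,\tilde K_1,\tilde K_2$,
\begin{align}
\E\{\bx^{(\ell)}(\bx^{(\ell)})^{\sT}\}=s_\ell\id_{q^\ell}\,,\qquad
K_1p^{-\ell}\le s_\ell\le K_2p^{-\ell}\,,\qquad
\tilde K_1r^\ell\le\|\btheta^{(\ell)}\|^2\le\tilde K_2r^\ell\,.\label{eq:model}
\end{align}
Thus $\bSigma=\E\{\bx\bx^\sT\}$ is diagonal with finite trace, and both $\btheta$ and (almost
surely) $\bx$ are square summable. The training data are $n$ independent copies $\bx_i$ of $\bx$,
with responses
\begin{align*}
y_i=\<\bx_i,\btheta\>+\eps_i\,.
\end{align*}
The $\eps_i$ are i.i.d., centered, of variance $\tau^2$, and independent of the features.

Compression at level $m\ge0$ is the projection $\Phi_m$ onto blocks $0,\dots,m$. It keeps
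$L=\sum_{\ell\le m}q^\ell$ coordinates, and we identify $\reals^L$ with its range.
The estimator and its test error are
\begin{align*}
\hbtheta&=\arg\min_{\bb\in\reals^L}\Big\{\sum_{i=1}^n\big(y_i-\<\bb,\Phi_m(\bx_i)\>\big)^2
+\lambda\|\bb\|^2\Big\}\,,\\
\Err(n,L)&=\E_{(\bx,y)}\big\{\big(y-\<\hbtheta,\Phi_m(\bx)\>\big)^2\big\}
=\tau^2+\|\btheta-\hbtheta\|_{\bSigma}^2\,,
\end{align*}
where $(\bx,y)$ is an independent test sample and $\|\bv\|_{\bA}^2:=\<\bv,\bA\bv\>$.
We write $\E_\eps$ for the average over the training noise, with the features held fixed.
The exponents are
\begin{align*}
\kappa=\frac{\log p}{\log q}\,,\qquad
\alpha=\frac{2\kappa}{2\kappa+1}=\frac{2\log p}{2\log p+\log q}\,,\qquad
\beta=\frac{\log(p/r)}{\log q}\,.
\end{align*}
The tail condition that \cite{MM} imposes on the features is recalled as
Assumption \ref{ass:X} in Appendix \ref{app:Proofs}.

\begin{theorem}\label{thm:main}
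Let Assumption \ref{ass:X} hold and fix $M\ge1$. There are constants $0<A_1<A_2$ and $0<B_1<B_2$,
depending only on $M$, $\tau$ and the constants in \eqref{eq:model}, with the following property.
For every $D>0$, with probability at least $1-C_Dn^{-D}$,
\begin{align}
\tau^2+A_1n^{-\alpha}+B_1L^{-\beta}\;\le\;\E_\eps\Err(n,L)\;\le\;
\tau^2+A_2n^{-\alpha}+B_2L^{-\beta}\label{eq:main}
\end{align}
holds simultaneously for all $m\ge0$ and all $\lambda\in[1/M,M]\cdot n^{(\kappa+1)/(2\kappa+1)}$.
The constant $C_D$ does not depend on $n$.
\end{theorem}

The statement in \cite{MM} is restricted to $n\le c_*L^{1+2\kappa}$ for a constant $c_*$.
As printed, it has the same coefficient of $L^{-\beta}$ on both sides. This appears to be a
misprint, but that version also follows from \eqref{eq:main}. Indeed $rp<1$ means $\beta>2\kappa$,
so in the restricted range $L^{-\beta}\le L^{-2\kappa}\le c_*^\alpha n^{-\alpha}$. There we may
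replace $(A_2,B_2)$ by $(A_2+c_*^\alpha B_2,\,B_1)$ in the upper bound.

Theorem \ref{thm:main} is a consequence of a deterministic estimate and a moment bound.
To state them, define the uncompressed sample covariance, the energy of the discarded signal,
and the effective dimension:
\begin{align*}
\bS=\frac1n\sum_{i=1}^n\bx_i\bx_i^\sT\,,\qquad
T_m=\sum_{\ell>m}s_\ell\|\btheta^{(\ell)}\|^2\,,\qquad
N(\mu)=\sum_{\ell\ge0}\frac{q^\ell s_\ell}{s_\ell+\mu/2}\,.
\end{align*}

\begin{lemma}\label{lem:det}
There are constants $c,C>0$, depending only on those in \eqref{eq:model}, such that the following
holds. If $\mu=\lambda/n\in(0,1]$ and $\|\bS-\bSigma\|_{\op}\le\mu/2$, then for every $m\ge0$
\begin{align*}
c\,(\mu^2+T_m)\;\le\;\E_\eps\Err(n,L)-\tau^2\;\le\;C\,(\mu^2+T_m)+\frac{\tau^2N(\mu)}{n}\,.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:prob}
Under Assumption \ref{ass:X}, for each integer $k\ge1$ there is a constant $C_k$ such that
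$\P(\|\bS-\bSigma\|_{\op}>\delta)\le C_k(n\delta^2)^{-k}$ for all $n\ge1$ and $\delta>0$.
\end{lemma}

\section{Discussion}
\label{sec:Discussion}

The purpose of the law \eqref{eq:law} is to choose $n$ and $L$ under a storage budget $nL\le s$.
As computed in \cite{MM}, the best choice balances the two terms, so that
$L\asymp s^{\alpha/(\alpha+\beta)}$ and $n\asymp L^{\beta/\alpha}$. Since
$\beta/\alpha>1+2\kappa$, this choice lies outside the range $n\le c_*L^{1+2\kappa}$ when $s$ is
large. (The authors of \cite{MM} remark that their method extends to larger $n$, without stating
a result.) Theorem \ref{thm:main} applies to this choice. It shows that, with high probability,
the excess error has the predicted order $s^{-\alpha\beta/(\alpha+\beta)}$.

The proof needs less than the model provides. Independence of the blocks serves only to make
$\bSigma$ diagonal. Moreover, if a probability tending to one is all that is wanted,
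Assumption \ref{ass:X} can be replaced by $\E\|\bx\|^4<\infty$. The case $k=1$ of
Lemma \ref{lem:prob} then suffices, and it is Markov's inequality applied to
$\E\|\bS-\bSigma\|_F^2=n^{-1}\E\|\bx\bx^\sT-\bSigma\|_F^2\le n^{-1}\E\|\bx\|^4$.

The argument determines the excess error up to constant factors, as the theorem requires.
It does not give the finer $1+o(1)$ approximations stated separately in \cite[Lemma 1]{MM},
and it does not apply to penalties $\lambda\ll\sqrt n$. Those questions remain the province of
sharper theories such as \cite{CM}.

\appendix

\section{Omitted proofs}
\label{app:Proofs}

The hypothesis of \cite{MM} on the distribution of the features is the following.

\begin{assumption}\label{ass:X}
The standardized blocks $\bz^{(\ell)}=\bx^{(\ell)}/\sqrt{s_\ell}$ satisfy one of these
conditions, with a constant $K$ that does not depend on $\ell$:
\begin{enumerate}
\item[$(a)$] Their coordinates are independent, with sub-Gaussian norm at most
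$K$.\footnote{The uniformity of $K$ in case $(a)$ is implicit in \cite{MM}. It is explicit in
\cite[Assumption 1]{CM}, on which the proof in \cite{MM} relies.}
\item[$(b)$] Their laws obey the log-Sobolev inequality $\mathrm{Ent}(f^2)\le2K\,\E\|\nabla f\|^2$.
\item[$(c)$] $\P(\varphi(\bz^{(\ell)})-\E\varphi(\bz^{(\ell)})\ge u)\le e^{-u^2/2K}$ for all
$u\ge0$ and all convex $1$-Lipschitz $\varphi$.
\end{enumerate}
\end{assumption}

Condition $(b)$ implies $(c)$ by Herbst's argument \cite[Proposition 5.4.1]{BGL}, and $(c)$ applies
to each coordinate function and its negative. So in all three cases the coordinates $z_a$ of
$\bz=(\bz^{(0)},\bz^{(1)},\dots)$ have uniformly sub-Gaussian tails. We use only the consequence
\begin{align}
\sup_a\E|z_a|^k<\infty\qquad\text{for every }k\ge1\,.\label{eq:moments}
\end{align}
Below, $\asymp$ denotes equality up to positive factors that depend only on $M$ and the
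constants in \eqref{eq:model}, and $\preceq$ is the positive semidefinite order.

\subsection{Evaluation of three geometric sums}

First, $q^m\le L\le2q^m$ and $r/p=q^{-\beta}$, so
\begin{align}
T_m\asymp(r/p)^m\asymp L^{-\beta}\,.\label{eq:T}
\end{align}
Second, given $\mu\in(0,1]$, choose the integer $j\ge0$ with $p^{-j-1}<\mu\le p^{-j}$. Since $q<p$,
\begin{align}
N(\mu)\le\sum_{\ell\le j}q^\ell+2K_2\,p^{j+1}\sum_{\ell>j}(q/p)^\ell\asymp q^j\le\mu^{-1/\kappa}\,.
\label{eq:N}
\end{align}
Third, since $rp<1$, we have
$\sum_\ell\|\btheta^{(\ell)}\|^2/s_\ell\le W^2:=\tilde K_2/(K_1(1-rp))$.
Cauchy--Schwarz then gives the source condition
\begin{align}
\<\btheta,\bv\>\le W\|\bv\|_{\bSigma}\qquad\text{for every square summable }\bv\,.\label{eq:source}
\end{align}

\subsection{Proof of Lemma \ref{lem:det}}

Let $\bS_m$ and $\bSigma_m$ be the leading $L\times L$ blocks of $\bS$ and $\bSigma$, and put
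$\bR=(\bS_m+\mu\id)^{-1}$. The estimator $\hbtheta=n^{-1}\sum_iy_i\bR\,\Phi_m(\bx_i)$ is linear in
the responses. Hence its mean $\obtheta=\E_\eps\hbtheta$ is the ridge solution for noiseless
responses, that is, the minimizer over $\bb\in\reals^L$ of
\begin{align*}
J(\bb)=\|\btheta-\bb\|_{\bS}^2+\mu\|\bb\|^2\,.
\end{align*}
Set $\bh=\btheta-\obtheta$. Since $\hbtheta-\obtheta=n^{-1}\sum_i\eps_i\bR\,\Phi_m(\bx_i)$,
\begin{align*}
\E_\eps\Err(n,L)-\tau^2=\cB+\cV\,,\qquad
\cB=\|\bh\|_{\bSigma}^2\,,\qquad
\cV=\frac{\tau^2}{n}\Tr(\bSigma_m\bR\bS_m\bR)\,.
\end{align*}

\paragraph{Variance.}
The hypothesis gives $\bR\bS_m\bR\preceq\bR\preceq(\bSigma_m+\frac\mu2\id)^{-1}$.
Therefore $0\le\cV\le\tau^2N(\mu)/n$, and it remains to show that $\cB\asymp\mu^2+T_m$.

\paragraph{The variational inequality.}
Put $\bG=\bS+\mu\id$ and $\bt=\btheta-\Phi_m(\btheta)$, so that $T_m=\|\bt\|_{\bSigma}^2$.
Expanding the squares,
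\begin{align*}
J(\obtheta)=\|\bh\|_{\bG}^2-2\mu\<\btheta,\bh\>+\mu\|\btheta\|^2\,,\qquad
J(\Phi_m(\btheta))=\|\bt\|_{\bS}^2-\mu\|\bt\|^2+\mu\|\btheta\|^2\,.
\end{align*}
The first value is at most the second. Using $\bS-\mu\id\preceq\bSigma$ and \eqref{eq:source},
we obtain
\begin{align}
\|\bh\|_{\bG}^2\le T_m+2W\mu\sqrt{\cB}\,.\label{eq:key}
\end{align}

\paragraph{Upper bound on the bias.}
Since $\bSigma\preceq\bG$, inequality \eqref{eq:key} gives
$\cB\le T_m+2W\mu\sqrt{\cB}\le T_m+\cB/2+2W^2\mu^2$. Thus $\cB\le2T_m+4W^2\mu^2$.

\paragraph{Lower bound on the bias.}
The vectors $\bh$ and $\btheta$ agree on the blocks $\ell>m$, and $\bSigma$ is diagonal, so
$\cB\ge T_m$. Next let $\be$ be the first coordinate vector, which belongs to $\reals^L$ for
every $m$. The derivative of $J$ at $\obtheta$ in the direction $\be$ vanishes, which says
$\mu\<\be,\btheta\>=\<\be,\bG\bh\>$. Block $0$ has a single coordinate, so
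$\<\be,\btheta\>^2\ge\tilde K_1$. Also $\|\be\|_{\bG}^2\le s_0+3\mu/2\le K_2+2$.
By Cauchy--Schwarz, \eqref{eq:key} and $T_m\le\cB$,
\begin{align*}
\tilde K_1\mu^2\le\<\be,\bG\bh\>^2\le\|\be\|_{\bG}^2\,\|\bh\|_{\bG}^2
\le(K_2+2)\big(\cB+2W\mu\sqrt{\cB}\big)\,.
\end{align*}
With $\gamma=\tilde K_1/(K_2+2)$, this yields $\sqrt{\cB}\ge(\sqrt{W^2+\gamma}-W)\,\mu$.
Together with $\cB\ge T_m$, it gives $\cB\ge c\,(\mu^2+T_m)$. \qed

\subsection{Proof of Lemma \ref{lem:prob}}

Let $\sigma_a$ denote the diagonal entries of $\bSigma$. The $(a,b)$ entry of $\bS-\bSigma$ is
$\sqrt{\sigma_a\sigma_b}\,U_{ab}$, where $U_{ab}=n^{-1}\sum_i\xi_i$ and the $\xi_i$ are independent
copies of $z_az_b-\E z_az_b$. In the expansion of $\E(\sum_i\xi_i)^{2k}$, a term vanishes if some
index occurs exactly once. The other terms involve at most $k$ distinct indices, so there are at
most $k^{2k}n^k$ of them. By H\"older's inequality each is at most $\E\xi_1^{2k}$, which is bounded
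uniformly in $a,b$ by \eqref{eq:moments}. Hence $(\E U_{ab}^{2k})^{1/k}\le C_k'/n$ for all $a,b$.
The operator norm is at most the Frobenius norm, so Minkowski's inequality gives
\begin{align*}
\big(\E\|\bS-\bSigma\|_{\op}^{2k}\big)^{1/k}
\le\Big(\E\Big[\sum_{a,b}\sigma_a\sigma_bU_{ab}^2\Big]^k\Big)^{1/k}
\le\sum_{a,b}\sigma_a\sigma_b\big(\E U_{ab}^{2k}\big)^{1/k}
\le\frac{C_k'(\Tr\bSigma)^2}{n}\,.
\end{align*}
Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The prescribed range of $\lambda$ corresponds to $\mu\in[1/M,M]\cdot n^{-\alpha/2}$.
By enlarging $C_D$, we may assume that $n$ is large enough for $Mn^{-\alpha/2}\le1$.
Apply Lemma \ref{lem:prob} with $\delta=n^{-\alpha/2}/(2M)$ and $k\ge D/(1-\alpha)$.
Since $n\delta^2=n^{1-\alpha}/(4M^2)$, the event $\|\bS-\bSigma\|_{\op}\le\delta$ has probability
at least $1-C_Dn^{-D}$. On this event, Lemma \ref{lem:det} applies to every $m$ and every $\mu$ in
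the range. By \eqref{eq:T} and \eqref{eq:N}, its three terms satisfy
\begin{align*}
\mu^2\asymp n^{-\alpha}\,,\qquad T_m\asymp L^{-\beta}\,,\qquad
\frac{N(\mu)}{n}\le\frac{C\mu^{-1/\kappa}}{n}\asymp n^{\frac{1}{2\kappa+1}-1}=n^{-\alpha}\,.
\end{align*}
This proves \eqref{eq:main}. \qed

\end{document}
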